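# Random Descriptors Suffice: Instance-Optimal Adaptation with Quality-Diversity Archives

Claude

*Autonomous unpublished manuscript*

## Abstract

Quality-Diversity (QD) algorithms keep the fittest policy in each cell of a behavior space, in the hope that some stored policy will still work when the task changes. Much effort goes into designing or learning the descriptors that define this space, with little theory on how they affect adaptation. We prove that a random projection of a policy's occupancy embedding competes with every other choice. For any environment and policy class, and for Gaussian-process or smoothed adversarial changes of reward, the archive of a random $O(\varepsilon^{-2}\log N)$-dimensional descriptor has expected regret within a factor $1+\varepsilon$ of the best possible set of $N$ policies. There is also an additive error, which enters the dimension only logarithmically. Polynomially many elites suffice, and the rule that selects them does not depend on the environment. The dimension is optimal in the worst case, even among linear descriptors tailored to the environment. Under a coverage condition, the guarantee extends to low-rank changes of the dynamics.

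## 1 Introduction

A collection of policies can survive changes that defeat any one of them. QD algorithms build such collections by mapping each policy to a low-dimensional *behavior descriptor* and keeping the fittest policy, or *elite*, for each descriptor value (Mouret & Clune, 2015). An archive built for an intact robot can then supply a working gait after damage (Cully et al., 2015).

The descriptor determines what is kept, so choosing it is a central problem. AutoQD (Hedayatian & Nikolaidis, 2026) automates the choice. It embeds each policy's occupancy measure with random Fourier features and learns a linear projection of the embedding by weighted PCA. Its archives adapt well to altered friction and mass. Its theory, however, concerns distances before the projection, and says nothing about which policies survive it.

This gap is substantial. A projection to a few dimensions places very different behaviors in one cell. The survivor is chosen by its fitness on the *original* task, so the policy needed later may be discarded. Distance-preservation arguments do not prevent this, because that policy competes against an entire, possibly infinite, policy class.

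We measure an archive against the strongest benchmark of a given size: the best $N$ policies, chosen with full knowledge of the environment and of the distribution of future tasks. This benchmark dominates every archive with $N$ cells, whether its descriptor is hand-crafted, linear, or an autoencoder. We show that a descriptor drawn at random nearly matches it.

Our contributions are: (1) a $(1+\varepsilon)$ guarantee for random descriptors of dimension $O(\varepsilon^{-2}\log N)$, in every environment (Theorem 1); (2) the same guarantee with $N^{O(1/\varepsilon^2)}$ elites (Theorem 2); (3) a matching lower bound on the dimension of any linear descriptor (Theorem 3); (4) an extension to changed dynamics (Theorem 4).

## 2 Background

### 2.1 Policies and their embeddings

Consider an MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ with initial distribution $p_0$, and a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^D$. Let $\rho^\pi$ be the normalized discounted occupancy measure of a policy $\pi$. Its fitness and embedding are

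$$J(\pi)=\mathbb E_{\rho^\pi}[R],\qquad \psi^\pi=\mathbb E_{\rho^\pi}[\phi].$$

In AutoQD, $\phi$ consists of random Fourier features, and $\|\psi^\pi-\psi^{\pi'}\|$ approximates the Maximum Mean Discrepancy (MMD) between occupancy measures.

Policies range over an arbitrary class $\Pi$, such as a family of neural networks. We assume only that $\{(J(\pi),\psi^\pi):\pi\in\Pi\}$ is compact. Theorems 1 and 2 use neither convexity of this set nor the MDP structure.

### 2.2 Quality-Diversity archives

A linear descriptor is $\mathrm{desc}(\pi)=\mathbf A\psi^\pi$ with $\mathbf A\in\mathbb R^{k\times D}$. A policy is an *elite* if no policy with the same descriptor has higher fitness. An archive $\mathbb A\subseteq\Pi$ is *$\zeta$-complete* if every $\pi\in\Pi$ has a match $\pi'\in\mathbb A$ with

$$\|\mathrm{desc}(\pi')-\mathrm{desc}(\pi)\|\le\zeta,\qquad J(\pi')\ge J(\pi)-\zeta .$$

This is the usual QD goal: use cells of diameter at most $\zeta$, and fill every reachable cell to within $\zeta$ of its best fitness.

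### 2.3 Adaptation regret

A *task* $w\in\mathbb R^D$ changes the reward to $R+\langle w,\phi\rangle$. Write $J_w(\pi)=J(\pi)+\langle w,\psi^\pi\rangle$ and

$$\mathrm{Reg}_w(\pi)=\max_{\pi'\in\Pi}J_w(\pi')-J_w(\pi),\qquad \mathrm{Reg}_w(\mathbb A)=\inf_{\pi\in\mathbb A}\mathrm{Reg}_w(\pi).$$

For a random task, our benchmark is

$$\mathrm{OPT}_N=\inf_{\pi_1,\dots,\pi_N\in\Pi}\ \mathbb E\min_i\mathrm{Reg}_w(\pi_i).$$

The basic case is $w\sim\mathcal N(0,I_D)$. The reward change is then a Gaussian process with kernel $\langle\phi(x),\phi(x')\rangle$. Under this prior, embedding distance is exactly the standard deviation of the change in the return gap between two policies. A different covariance $\Sigma$ is handled by using the features $\Sigma^{1/2}\phi$.

We also allow an adversary to bias the change and choose its magnitude.

**Definition 1.** A random task is *$(m,r)$-smoothed* if $w=(\Gamma_0+\Gamma)c$, where

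- $\Gamma_0$ is any random $D\times m$ matrix with $\|\Gamma_0\|_{\rm op}\le r$;
- $\Gamma$ is a standard Gaussian $D\times m$ matrix independent of $\Gamma_0$;
- $c$ is any random vector with $\|c\|\le1$, which may depend on both matrices.

The basic case is $m=1$, $r=0$, $c=1$. The bound on $c$ is a normalization, since $\phi$ can be rescaled.

Additive errors are measured relative to the mean width

$$W=\mathbb E_{g\sim\mathcal N(0,I_D)}\,\omega(g),\qquad \omega(w)=\max_{\pi,\pi'}\langle w,\psi^\pi-\psi^{\pi'}\rangle .$$

For random Fourier features, $W\le2\sqrt{2D}$.

## 3 Method

### 3.1 Random descriptors

We draw $\mathbf A\in\mathbb R^{k\times D}$ once, with independent $\mathcal N(0,1)$ entries, and never update it.

**Theorem 1 (Instance optimality).** There is a universal constant $C$ with the following property. Let $N,m\ge1$, $r\ge0$, $\varepsilon,\eta\in(0,\frac12]$, and

$$k\ \ge\ \frac{C}{\varepsilon^2}\Big(\log N+r^2+m\log\frac m\eta\Big).\tag{1}$$

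Let $\mathbb A$ be any $\zeta$-complete archive for the random descriptor. Let $w$ be any $(m,r)$-smoothed task independent of $(\mathbf A,\mathbb A)$. Then

$$\mathbb E\,\mathrm{Reg}_w(\mathbb A)\ \le\ (1+\varepsilon)\,\mathrm{OPT}_N+\eta W+2\zeta .$$

Appendix A contains the proof. Condition (1) does not involve $D$, the horizon, the state space, or the policy class. The descriptor depends on the other parameters only through $k$, so one archive satisfies the bound for all task distributions and parameters allowed by (1).

The idea is to group tasks by the benchmark policy that serves them best. The tasks on which that policy has small regret form a convex set. We shrink this set toward the mean task of the group. *Any* policy that is optimal for *any* task in the shrunken set then serves the whole group almost as well as the benchmark policy does.

At a suitable scale, the shrunken set has Gaussian measure $N^{-O(1/\varepsilon^2)}$. Since it is convex, this forces the random row space of $\mathbf A$ to meet it. Finally, an optimal policy for a task in that row space is an elite.

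### 3.2 An archive of polynomial size

A fine grid has a number of cells per axis that grows as the resolution improves. A constant number per axis is enough in total if we select elites by random trade-offs between fitness and descriptor.

> **Algorithm 1: Random elite archive**
>
> **Input:** an even descriptor dimension $k$.
>
> 1. Draw $\mathbf A\in\mathbb R^{k\times D}$ and $q\in\mathbb R^k$ with independent $\mathcal N(0,1)$ entries.
> 2. Initialize $\mathbb A$ with a maximizer of $J$.
> 3. Repeat $16^k$ times:
>    - draw $z\sim\mathcal N(0,I_k)$ and set $\lambda=e^{-k/400}z/\langle q,z\rangle$;
>    - add any maximizer of $J(\pi)+\langle\lambda,\mathrm{desc}(\pi)\rangle$ to $\mathbb A$.
> 4. Return $\mathbb A$.

Every stored policy is an elite. Each one solves an ordinary RL problem in the original environment, with reward $R+\langle\lambda,\mathbf A\phi\rangle$. These problems can be solved in parallel.

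**Theorem 2 (Polynomially many elites).** Under (1), for every $(m,r)$-smoothed task independent of the algorithm, the output of Algorithm 1 satisfies

$$\mathbb E\,\mathrm{Reg}_w(\mathbb A)\le(1+\varepsilon)\,\mathrm{OPT}_N+\eta W .$$

For Gaussian tasks and the smallest admissible $k$, the archive has $(N/\eta)^{O(1/\varepsilon^2)}$ members. In this case the proof also shows that some $N+1$ of them, chosen before the task is seen, already achieve the bound.

The proof is in Appendix B. It needs a stronger geometric fact than Theorem 1: a random subspace meets a large convex cone in a set of large solid angle.

## 4 Comparisons and application

### 4.1 Baseline: specialists for sampled tasks

A natural alternative is to sample tasks from the true distribution and store an optimal policy for each. This has no comparable guarantee, because the specialists can overfit their own tasks.

**Proposition 1.** Let $M\ge2$, and let $D$ be at least a sufficiently large constant times $\log M$. There is a one-state MDP in which, for $w\sim\mathcal N(0,I_D)$, the optimal policies of $M$ independently sampled tasks have expected regret $\Omega(\sqrt{D/\log M})\cdot\mathrm{OPT}_1$.

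### 4.2 Learned linear descriptors

In the worst case, learning the projection cannot reduce the required dimension by more than a constant factor.

**Theorem 3 (Optimal dimension).** There are constants $c_0,N_0>0$ with the following property. Let $N\ge N_0$ and $\log N+r^2\le k\le N^{c_0}$, and put $\varepsilon=c_0\sqrt{(\log N+r^2)/k}$. There are a one-state MDP, a bounded feature map, and a $(1,r)$-smoothed task such that, for **every** $\mathbf A\in\mathbb R^{k\times D}$, the set $\mathcal E$ of all its elites satisfies

$$\mathbb E\,\mathrm{Reg}_w(\mathcal E)\ \ge\ (1+\varepsilon)\,\mathrm{OPT}_N+\varepsilon W .$$

For $r=0$, the task is standard Gaussian.

This matches Theorem 1 with $m=1$ and $\eta=1/N$, jointly in $N$, $r$ and $\varepsilon$. It applies to PCA with any weighting and to arbitrarily fine cells. Proposition 1 and Theorem 3 are proved in Appendix C.

### 4.3 Application: changed dynamics

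Let $\mathcal S$ and $\mathcal A$ be finite, and let $\Pi$ consist of all stationary policies. Take $\Gamma_0,\Gamma$ as in Definition 1. For $x=(s,a)$, let $f_j(x)$ be the inner product of $\phi(x)$ with the $j$th column of $\Gamma_0+\Gamma$. The changed environment is

$$R'(x)=R(x)+\sum_{j=1}^m b_jf_j(x),\qquad P'(\cdot\mid x)=P(\cdot\mid x)+\sum_{j=1}^m f_j(x)\mu_j(\cdot).$$

The numbers $b_j$ and signed measures $\mu_j$ are unknown and random. They may depend arbitrarily on the functions $f_j$, provided that $P'$ is a transition kernel.

Let $V'$ be the optimal discounted value function of the changed environment, and set $c_j=b_j+\gamma\langle\mu_j,V'\rangle$. We assume that $\phi$ is scaled so that $\|c\|\le1$. Primes also mark occupancies, regrets and the benchmark in the changed environment.

**Theorem 4 (Changed dynamics).** Suppose that almost surely $\kappa^{-1}\rho^\pi\le\rho'^\pi\le\kappa\rho^\pi$ for all $\pi\in\Pi$. Under (1), the archives of Theorems 1 and 2, built in the original environment independently of the change, satisfy

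$$\mathbb E\,\mathrm{Reg}'(\mathbb A)\le(1+\varepsilon)\kappa^2\,\mathrm{OPT}'_N+\kappa(\eta W+2\zeta),$$

with $\zeta=0$ for Algorithm 1.

The return is nonlinear in the change, but the proof (Appendix D) incurs no linearization error. The coverage condition holds, for instance, in two cases:

- Every row of $P$ and $P'$ lies between $\kappa^{-1/2}p_0$ and $\kappa^{1/2}p_0$. The change need not be small.
- $|P'(s'\mid x)-P(s'\mid x)|\le\delta(1-\gamma)p_0(s')$ for some $\delta<1$. Then $P$ is arbitrary and $\kappa=1/(1-\delta)$.

Some coverage is necessary. Fitness and descriptor place no constraint on an elite's actions in states that only the changed environment reaches.

## 5 Related work

**Quality-Diversity methods.** AURORA (Grillotti & Cully, 2022) learns descriptors with autoencoders. AutoQD supplies the embedding and the linear descriptor family studied here. Tjanaka et al. (2026) address optimization in high-dimensional descriptor spaces. Cully et al. (2015) observed that damage recovery was fairly insensitive to the descriptor, even when its coordinates were picked at random from a hand-made list. Theoretical work such as Qian et al. (2024) studies QD as a tool for optimizing a fixed objective. We know of no earlier guarantee that compares the adaptation regret of a QD archive with that of the best policy set.

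**Policy sets for transfer.** Embeddings of this kind are successor features. Barreto et al. (2017) bound transfer loss by the distance to the nearest stored task, and making that distance small for Gaussian tasks takes exponentially many tasks in $D$. Zahavy et al. (2021) optimize a policy set for the worst-case reward. Alegre et al. (2022) construct sets that contain an optimal policy for every linear task. Chen et al. (2023) use random features for transfer, and Kumar et al. (2020) study diverse policies for robustness. Our guarantee is relative to the best set for the given instance, and it holds after selection by fitness in a low-dimensional space.

**Quantization and sketching.** Finding $\mathrm{OPT}_N$ is a form of Bregman clustering (Banerjee et al., 2005). For quadratic fitness, the elites of a random descriptor form the subspace produced by a randomized range finder (Halko et al., 2011). Theorem 1 can be viewed as a counterpart of that method for arbitrary fitness functions.

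**Sources of the techniques.** Lemma 1 is a form of Gordon's (1988) escape theorem. The size-biasing step in Lemma 3 is the planting argument from random constraint satisfaction (Achlioptas & Coja-Oghlan, 2008). Absorbing a low-rank transition term into a linear reward is standard for linear MDPs (Jin et al., 2020).

## 6 Conclusion

A random projection of the occupancy embedding preserves nearly all the adaptability that any $N$ policies can offer. It needs logarithmically many coordinates and polynomially many elites. The choice that matters for this guarantee is the kernel, which expresses the changes one expects.

**Limitations.** Our archive is larger than the benchmark, and our constants are too large to settle comparisons at a dimension such as $k=4$. Learned descriptors can be much smaller on particular instances. The guarantees are in expectation over smoothed tasks whose noise matches the kernel. We analyze neither the cost of filling the archive with a particular optimizer nor the number of trials needed to find its best policy. Theorem 4 requires low rank and coverage, so it does not cover arbitrary changes of mass or friction.

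**Future work.** We do not know the optimal dependence on the rank $m$. It is also open whether descriptors sampled from a general log-concave task distribution enjoy the same guarantee.

## Appendix A: Proof of Theorem 1

The proof has four steps:

1. A random subspace meets any fixed convex set of sufficiently large Gaussian measure.
2. The tasks split into finitely many classes, each served by one benchmark policy.
3. Each class of non-negligible probability has a large convex set of surrogate tasks.
4. Solving one surrogate task per class gives the regret bound.

Let $\nu$ denote standard Gaussian measure in the relevant dimension, and let $B^\ell$ be the unit ball of $\mathbb R^\ell$. We use Gaussian concentration: a 1-Lipschitz function has variance at most 1, and it deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/2}$.

We also use two elementary inequalities:

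$$\nu(S+v)\ge\nu(S)^2e^{-\|v\|^2},\qquad \big\|\mathbb E[g\mid E]\big\|\le\sqrt{2\log(1/\Pr E)}.\tag{2}$$

Here $S$ is measurable, $g$ is standard Gaussian, and $E$ is any event of positive probability. The first is Cauchy–Schwarz applied to the Gaussian likelihood ratio. The second follows from $\exp\langle y,\mathbb E[g\mid E]\rangle\le e^{\|y\|^2/2}/\Pr E$ at $y=\mathbb E[g\mid E]$.

### Step 1: Meeting a convex set

**Lemma 1.** Let $S\subseteq\mathbb R^n$ be convex with $\nu(S)\ge e^{-\Lambda}$, where $\Lambda\ge1$. Let $G$ be a standard Gaussian $n\times\ell$ matrix with $\ell\ge25\Lambda$. With probability at least $1-4e^{-\Lambda}$, some $z\in B^\ell$ has $Gz\in S$.

*Proof.* Choose a compact convex $S'\subseteq S$ with $\nu(S')\ge e^{-2\Lambda}$, and put $\chi(y)=\min_{x\in S'}\langle y,x\rangle$. If $GB^\ell$ misses $S'$, strict separation gives a unit vector $y$ with $\|G^\top y\|<\chi(y)$.

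Gordon's min-max comparison, in the form given by Thrampoulidis et al. (2015), states that for any continuous $\chi$,

$$\Pr\Big[\min_{\|y\|=1}\big(\|G^\top y\|-\chi(y)\big)<0\Big]\le2\Pr\Big[\min_{\|y\|=1}\big(\|\xi\|+\langle g,y\rangle-\chi(y)\big)\le0\Big],$$

where $\xi\in\mathbb R^\ell$ and $g\in\mathbb R^n$ are independent standard Gaussians. Since $\chi(y)-\langle g,y\rangle\le\mathrm{dist}(g,S')$, the right side is at most $2\Pr[\|\xi\|\le\mathrm{dist}(g,S')]$.

The distance vanishes with probability at least $e^{-2\Lambda}$, so concentration gives $\mathbb E\,\mathrm{dist}(g,S')\le2\sqrt\Lambda$. Also $\mathbb E\|\xi\|\ge\sqrt{\ell-1}\ge\sqrt{24\Lambda}$. These means differ by more than $2\sqrt{2\Lambda}$. Applying concentration to each variable gives $\Pr[\|\xi\|\le\mathrm{dist}(g,S')]\le2e^{-\Lambda}$. ∎

### Step 2: Classes of tasks

The function $\omega$ is a seminorm, and the definition of regret gives

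$$|\mathrm{Reg}_w(\pi)-\mathrm{Reg}_{w'}(\pi)|\le\omega(w-w').\tag{3}$$

The Lipschitz constant of $\omega$ is the diameter of the set of embeddings, which is at most $\sqrt{\pi/2}\,W$. Hence $\mathbb E\,\omega(g)^2\le4W^2$. Put $\Omega=\max_{\|y\|\le1}\omega((\Gamma_0+\Gamma)y)$. Then $\Omega\le2rW+(\sum_j\omega(\Gamma_j)^2)^{1/2}$, where $\Gamma_j$ are the columns of $\Gamma$. Therefore

$$\|\Omega\|_{L^2}\le2(r+\sqrt m)W.\tag{4}$$

Set

$$\beta=\frac{\eta}{8(r+\sqrt m)},\qquad L=\log\frac{N(3/\beta)^m}{\beta^2},\qquad t=\frac\varepsilon4,\qquad \Lambda=\frac{k}{100}.$$

Since $m\log(1+r/\sqrt m)\le(r^2+m)/2$, we have $L=O(\log N+r^2+m\log(m/\eta))$. By choosing $C$ in (1) large, we can thus make $\Lambda$ exceed any fixed multiple of $(L+r^2)/\varepsilon^2$.

Take a maximal $\beta$-separated subset of $B^m$ that contains $0$. It has at most $(3/\beta)^m$ points. Round $c$ to its nearest point $\hat c$, and put $\hat w=(\Gamma_0+\Gamma)\hat c$. Then

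$$\omega(w-\hat w)\le\beta\Omega,\qquad\omega(\hat w)\le\Omega.\tag{5}$$

Fix any benchmark policies $\pi_1,\dots,\pi_N$. Partition the probability space of the task into *classes*, according to the value of $\hat c$ and the first index $i$ that minimizes $\mathrm{Reg}_{\hat w}(\pi_i)$. Call a class *light* if its probability is below $e^{-L}$. The light classes have total probability at most $\beta^2$.

### Step 3: Surrogate tasks

**Lemma 2.** Let $E$ be a class that is not light, with index $i$ and rounded vector $c^\circ\ne0$. Put $\sigma=\|c^\circ\|\in[\beta,1]$ and $e_E=\mathbb E[\mathrm{Reg}_{\hat w}(\pi_i)\mid E]$. There is a convex set $T\subseteq\mathbb R^D$ with these properties.

(a) If $u\in T$ and $\mathrm{Reg}_u(\pi)\le(1+t)\zeta$, then $\mathbb E[\mathrm{Reg}_{\hat w}(\pi)\mid E]\le(1+\varepsilon)e_E+2\zeta$.

(b) For every $\tau\in[t\sigma/2,t\sigma]$, we have $\nu(T/\tau)\ge e^{-\Lambda/2}$.

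*Proof.* Define

$$\bar w=\mathbb E[\hat w\mid E],\qquad K=\{x:\mathrm{Reg}_x(\pi_i)\le2e_E\},\qquad T=\bar w+t(K-\bar w).$$

Regret is a nonnegative convex function of the task, so $K$ and $T$ are convex. Jensen's inequality gives $\bar w\in K$. Markov's inequality gives $\Pr[\hat w\in K\mid E]\ge1/2$, and this also holds when $e_E=0$.

(a) Write $u=(1-t)\bar w+tx$ with $x\in K$. The function $d(y)=J_y(\pi)-J_y(\pi_i)$ is affine in $y$. It satisfies

$$d(u)\ge-(1+t)\zeta,\qquad d(x)\le\mathrm{Reg}_x(\pi_i)\le2e_E.$$

Hence $(1-t)d(\bar w)=d(u)-td(x)\ge-(1+t)\zeta-2te_E$. Since $t=\varepsilon/4\le1/8$,

$$\mathbb E[\mathrm{Reg}_{\hat w}(\pi)\mid E]=e_E-d(\bar w)\le\Big(1+\frac{2t}{1-t}\Big)e_E+\frac{1+t}{1-t}\zeta\le(1+\varepsilon)e_E+2\zeta .$$

(b) Put $v=\Gamma_0c^\circ/\sigma$ and $g=\Gamma c^\circ/\sigma$. The vector $c^\circ$ is deterministic, so, unconditionally, $g$ is standard Gaussian and independent of $v$. Moreover $\|v\|\le r$, and $\hat w=\sigma(v+g)$ on $E$. By (2),

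$$\|\bar w\|\le\sigma\big(r+\sqrt{2L}\big).$$

We also have $\Pr[\sigma(v+g)\in K]\ge e^{-L}/2$. So some fixed $v_0$ with $\|v_0\|\le r$ satisfies $\nu(K/\sigma-v_0)\ge e^{-L}/2$.

Write $\tau=t'\sigma$ with $t'\in[t/2,t]$. Since $\bar w\in K$, convexity gives $T\supseteq\bar w+t'(K-\bar w)$. Therefore

$$T/\tau\ \supseteq\ K/\sigma+\frac{1-t'}{t'\sigma}\bar w .$$

The right side is a translate of $K/\sigma-v_0$ by a vector of norm at most $r+8(r+\sqrt{2L})/\varepsilon$. By (2), its measure is at least $\exp(-O((L+r^2)/\varepsilon^2))$. This is at least $e^{-\Lambda/2}$ when $C$ is large. ∎

### Step 4: Summing over classes

Fix a class $E$ as in Lemma 2. Its set $T$ does not depend on $\mathbf A$. Apply Lemma 1 with $S=T/(t\sigma)$ and $G=\mathbf A^\top$. With probability at least $1-4e^{-\Lambda}\ge1-\beta^2$, there is $\lambda$ with $\|\lambda\|\le t$ and $u=\mathbf A^\top\lambda\in T$.

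For this task, $J_u(\pi)=J(\pi)+\langle\lambda,\mathrm{desc}(\pi)\rangle$. The archived match of a maximizer of $J_u$ thus has $\mathrm{Reg}_u\le(1+t)\zeta$. Lemma 2(a) now gives:

> $(\ast)$ For each class $E$ as in Lemma 2, with probability at least $1-\beta^2$ the archive contains a policy $\pi$ with $\mathbb E[\mathrm{Reg}_{\hat w}(\pi)\mid E]\le(1+\varepsilon)e_E+2\zeta$.

The archive also contains a match of a maximizer of $J$. By (3), this gives the fallback bound $\mathrm{Reg}_{\hat w}(\mathbb A)\le\zeta+\omega(\hat w)$. In particular, the regret is at most $\zeta$ when $\hat c=0$.

Call an outcome *bad* if the task's class is light or if $(\ast)$ fails for that class. The task and the archive are independent, so bad outcomes have probability at most $2\beta^2$. Use $(\ast)$ where it applies and the fallback bound elsewhere. By (5) and Cauchy–Schwarz,

$$\mathbb E\,\mathrm{Reg}_{\hat w}(\mathbb A)\le(1+\varepsilon)\,\mathbb E\min_i\mathrm{Reg}_{\hat w}(\pi_i)+2\zeta+\sqrt2\,\beta\|\Omega\|_{L^2}.$$

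By (3) and (5), replacing $\hat w$ with $w$ on both sides costs at most $(2+\varepsilon)\beta\|\Omega\|_{L^2}$. The terms involving $\Omega$ total at most $4\beta\|\Omega\|_{L^2}$, which is at most $\eta W$ by (4). Taking the infimum over $\pi_1,\dots,\pi_N$ proves Theorem 1. ∎

When $c$ is constant there are at most $N$ classes, so the argument uses at most $N+1$ archived policies.

## Appendix B: Proof of Theorem 2

Lemma 1 provides one useful multiplier. We now show that useful multipliers are common enough to be found by sampling. A *convex cone* here is a set closed under addition and multiplication by positive scalars.

**Lemma 3 (Random sections of cones).** Let $\mathcal K\subseteq\mathbb R^n$ be a convex cone with $\nu(\mathcal K)\ge e^{-\Lambda}$, where $\Lambda\ge1$. Let $G$ be a standard Gaussian $n\times k$ matrix with $k=2\ell\ge100\Lambda$. With probability at least $1-16e^{-\Lambda}$,

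$$\nu\{z\in\mathbb R^k:Gz\in\mathcal K\}\ge12^{-k}.$$

*Proof.* For $x\in\mathcal K$ and $H\in\mathbb R^{n\times\ell}$, define

$$Z(x,H)=\{z\in B^\ell:x+Hz\in\mathcal K\},\qquad v(x,H)=\Big(\frac{\mathrm{vol}\,Z(x,H)}{\mathrm{vol}\,B^\ell}\Big)^{1/\ell}.$$

Every $Z(x,H)$ contains $0$. By convexity of $\mathcal K$ and the Brunn–Minkowski inequality, $v(\cdot,H)$ is concave on $\mathcal K$. For standard Gaussian $H$, the function

$$F(x)=\mathbb E_H\big(1-2v(x,H)\big)_+$$

is therefore convex on $\mathcal K$.

*Typical points have large slices.* Let $\tilde G=[x,H]$ be a standard Gaussian $n\times(\ell+1)$ matrix. Let $\alpha$ be the fraction of $B^{\ell+1}$ that $\tilde G$ maps into $\mathcal K$, and put $p=\nu(\mathcal K)$. Multiplying $\tilde G$ on the right by an independent uniform rotation changes neither its law nor $\alpha$. Hence

$$\Pr[x\in\mathcal K,\ \alpha<pe^{-\Lambda}]=\mathbb E\big[\alpha\,\mathbf 1\{\alpha<pe^{-\Lambda}\}\big]\le pe^{-\Lambda}.$$

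Conditionally on $x\in\mathcal K$, we thus have $\alpha\ge e^{-2\Lambda}$ with probability at least $1-e^{-\Lambda}$.

Suppose that $x\in\mathcal K$, and that $(a,z)\in B^{\ell+1}$ satisfies $ax+Hz\in\mathcal K$. Adding $(1-a)x$ shows that $z\in Z(x,H)$. Consequently,

$$2\,\mathrm{vol}\,Z(x,H)\ \ge\ \alpha\,\mathrm{vol}\,B^{\ell+1}\ \ge\ \frac{2\alpha}{\ell+1}\,\mathrm{vol}\,B^\ell .$$

The last step uses the double cone over $B^\ell$ inside $B^{\ell+1}$. Since $\ell\ge50\Lambda$, the bound $\alpha\ge e^{-2\Lambda}$ implies $v(x,H)\ge1/2$. So $\mathbb E[F(x)\mid x\in\mathcal K]\le e^{-\Lambda}$. By Markov's inequality, the convex set

$$S=\{x\in\mathcal K:F(x)\le2e^{-\Lambda}\}$$

has Gaussian measure at least $p/2\ge e^{-2\Lambda}$.

*Two transverse slices.* Split $G=[G_1,G_2]$ into blocks of $\ell$ columns. Apply Lemma 1 with parameter $2\Lambda$. Except with probability $4e^{-2\Lambda}$, there is $z_1\in B^\ell$, depending only on $G_1$, with $G_1z_1\in S$.

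The block $G_2$ is independent of $G_1$, so

$$\Pr[v(G_1z_1,G_2)<1/4\mid G_1]\le2F(G_1z_1)\le4e^{-\Lambda}.$$

Except with probability $8e^{-\Lambda}$, the preimage $G^{-1}\mathcal K$ therefore contains a set $\{z_1\}\times Z_2$, where $Z_2\subseteq B^\ell$ has volume at least $4^{-\ell}\mathrm{vol}\,B^\ell$. Exchanging the blocks gives a set $Z_1\times\{z_2\}$ with the same bounds.

The preimage is a convex cone, so it contains the sum of these two sets:

$$(z_1+Z_1)\times(z_2+Z_2).$$

This set lies in $\sqrt8\,B^k$. Its volume is at least $4^{-k}(\mathrm{vol}\,B^\ell)^2\ge4^{-k}\mathrm{vol}\,B^k$. The Gaussian measure of a cone equals the fraction of any centered ball that it occupies, and here this fraction is at least $(4\sqrt8)^{-k}\ge12^{-k}$. ∎

*Proof of Theorem 2.* Keep the notation of Appendix A. The archive contains a maximizer of $J$, so it suffices to prove $(\ast)$ with $\zeta=0$.

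Fix a class and its set $T$ from Lemma 2. Put $\theta=e^{-k/400}=e^{-\Lambda/4}$, and define the convex cone

$$\mathcal K=\{(x_0,x)\in\mathbb R\times\mathbb R^D:\ x_0>0,\ \theta x/x_0\in T\}.$$

Let $y=\theta/(t\sigma)$. For large $C$ we have $\theta\le t\beta$, and so $\theta\le y\le1$. A standard Gaussian $x_0$ lies in $[y,2y]$ with probability at least $\theta/20$. On that interval, $\theta/x_0\in[t\sigma/2,t\sigma]$. Lemma 2(b) gives

$$\nu(\mathcal K)\ge\frac{\theta}{20}e^{-\Lambda/2}\ge e^{-\Lambda}.$$

Apply Lemma 3 to the Gaussian matrix defined by $Gz=(\langle q,z\rangle,\mathbf A^\top z)$. The probability that none of the $16^k$ sampled vectors has $Gz\in\mathcal K$ is at most

$$16e^{-\Lambda}+\exp\big(-(4/3)^k\big)\le\beta^2 .$$

If $Gz\in\mathcal K$, the corresponding multiplier satisfies $\mathbf A^\top\lambda\in T$. The algorithm stores an optimal policy for this task, and Lemma 2(a) gives $(\ast)$. ∎

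## Appendix C: Proofs of the lower bounds

Both constructions have one state, a compact action set in $\mathbb R^D$, and features $\phi(a)=a$. Policies are distributions over actions.

### C.1 Proof of Proposition 1

Put $\xi=1+\sqrt{2\log(2M)}$. The actions are the origin, with reward $0$, and all unit vectors, with reward $-(\sqrt D-\xi)$. Playing the origin shows that

$$\mathrm{OPT}_1\le\mathbb E\big(\|w\|-\sqrt D+\xi\big)_+\le\xi+\sqrt2 .$$

By concentration, with probability at least $1/2$ all $M$ sampled tasks have norm greater than $\sqrt D-\xi$. Every stored policy then plays a single unit vector. On a fresh task, the best of them has expected return at most $-\sqrt D+\xi+\sqrt{2\log M}$, whereas the optimal return is nonnegative. The expected regret is thus at least $(\sqrt D-2\xi)/2$. ∎

### C.2 Proof of Theorem 3

We hide $N$ useful actions behind a small ball of fitter ones. Throughout, $c_0$ is sufficiently small and $N$ is sufficiently large.

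**Choosing the useful actions.** Let $D=k^2$ and $b=4/\sqrt k$. We claim that there are $v_1,\dots,v_N\in\mathbb R^D$ such that

(i) $\frac12\le\|v_i\|\le2$, and $|\langle v_i,v_j\rangle|\le5/\sqrt k$ for $i\ne j$;

(ii) for every orthogonal projection $Q$ of rank at most $k$, fewer than $D$ indices have $\|Qv_i\|>b$.

Take $v_i=g_i/\sqrt D$ with independent standard Gaussians $g_i$. Since $\log N\le k$, Gaussian tail bounds and a union bound give (i) with probability $1-o(1)$.

For (ii), let $G_I$ be the matrix whose columns are the $g_i$ in a set $I$ of $D$ indices. The function $\sup_Q\|QG_I\|_F$ is 1-Lipschitz. Its mean is at most $\sqrt k\,\mathbb E\|G_I\|_{\rm op}\le2\sqrt{kD}$. Take a union bound over the at most $N^D$ sets $I$. With probability at least $1-N^{-D}$, all of them satisfy

$$\sup_Q\|QG_I\|_F\le2\sqrt{kD}+2\sqrt{D\log N}\le4\sqrt{kD}.$$

If $D$ indices had $\|Qv_i\|>b$, that is, $\|Qg_i\|>4\sqrt k$, they would violate this bound. This proves the claim. Fix such vectors.

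**The instance.** The actions are the vectors $v_i$, with reward $-2$, and the vectors $a\in bB^D$, with reward $-\|a\|^2/b^2$. The task is $w=\frac r2v_{i^*}+g$, where $i^*$ is a uniform index and $g$ is an independent standard Gaussian. It is $(1,r)$-smoothed. By (i) and $r\le\sqrt k$,

$$\big|\langle\tfrac r2v_{i^*},a\rangle\big|\le4\ \text{ for every action }a\ne v_{i^*},\qquad \tfrac r8\le\langle\tfrac r2v_{i^*},v_{i^*}\rangle\le2r.\tag{6}$$

The ball gives $W\ge2b\,\mathbb E\|g\|\ge7\sqrt k$. The standard bound on Gaussian maxima gives

$$W\le2\big(b\sqrt D+2\sqrt{2\log(N+1)}\big)\le14\sqrt k .$$

By (6), the action $v_{i^*}$ has regret at most $6$ on the task $\frac r2v_{i^*}$. So (3) gives $\mathrm{OPT}_N\le6+W\le2W$.

**The benchmark.** The vectors $v_i$ are pairwise at distance at least $1/2$. Sudakov's inequality gives $\mathbb E\max_i\langle g,v_i\rangle\ge c_1\sqrt{\log N}$ for a universal $c_1>0$. Together with (6), this yields

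$$\mathbb E\max_iJ_w(v_i)\ge\max\big(c_1\sqrt{\log N}-4,\ r/8\big)-2.\tag{7}$$

**The elites.** Fix any $\mathbf A$, and let $Q$ project onto its row space. Replacing an action $a$ by $Qa$ preserves the descriptor. The replacement is a legal action with strictly higher reward in two cases: when $a$ is in the ball but outside the row space, and when $a=v_i$ with $\|Qv_i\|\le b$.

By (ii), every elite is therefore supported on the part of the ball inside the row space, together with a fixed set of fewer than $D$ vectors $v_i$. That set contains $v_{i^*}$ with probability less than $D/N$. All rewards are nonpositive, so (6) gives

$$\mathbb E\sup_{\pi\in\mathcal E}J_w(\pi)\le b\sqrt k+2\sqrt{2\log D}+4+\frac{2rD}{N}\le10+4\sqrt{\log k}.\tag{8}$$

Subtract (8) from (7) and use $k\le N^{c_0}$. For a universal $c_2>0$,

$$\mathbb E\,\mathrm{Reg}_w(\mathcal E)-\mathrm{OPT}_N\ \ge\ c_2\sqrt{\log N+r^2}\ \ge\ \frac{c_2}{14}\sqrt{\frac{\log N+r^2}{k}}\;W .$$

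If $c_0\le c_2/42$, this is at least $3\varepsilon W\ge\varepsilon\,\mathrm{OPT}_N+\varepsilon W$. ∎

## Appendix D: Proof of Theorem 4

Put $w=(\Gamma_0+\Gamma)c$. Although $c$ depends on $\Gamma$ through the optimal value function, Definition 1 allows this. So $w$ is $(m,r)$-smoothed. By construction,

$$R'(x)+\gamma P'V'(x)=R(x)+\langle w,\phi(x)\rangle+\gamma PV'(x).$$

For $x=(s,a)$, let $\Delta(x)$ be $V'(s)$ minus this common value. The Bellman optimality equation in the changed environment gives $\Delta\ge0$, with equality for some action in each state.

The flow equations for occupancy measures give, for every $\pi$,

$$J'(\pi)=(1-\gamma)\langle p_0,V'\rangle-\langle\rho'^\pi,\Delta\rangle,\qquad J_w(\pi)=(1-\gamma)\langle p_0,V'\rangle-\langle\rho^\pi,\Delta\rangle .$$

A policy supported on the zeros of $\Delta$ maximizes both expressions. Hence

$$\mathrm{Reg}'(\pi)=\langle\rho'^\pi,\Delta\rangle,\qquad\mathrm{Reg}_w(\pi)=\langle\rho^\pi,\Delta\rangle .$$

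Since $\Delta\ge0$, the coverage condition places these regrets within a factor $\kappa$ of each other. It follows that $\mathrm{Reg}'(\mathbb A)\le\kappa\,\mathrm{Reg}_w(\mathbb A)$ and $\mathrm{OPT}_N\le\kappa\,\mathrm{OPT}'_N$. Theorems 1 and 2 complete the proof. ∎

It remains to verify the two examples of coverage in Section 4.3. It suffices to compare the state occupancies $d$ and $d'$, since both environments use the same policy.

In the first example, each state occupancy is a convex combination of $p_0$ and rows of its kernel. Both thus lie between $\kappa^{-1/2}p_0$ and $\kappa^{1/2}p_0$.

In the second, write $P_\pi$ for the state transition matrix under $\pi$. Then

$$d=(1-\gamma)p_0(I-\gamma P_\pi)^{-1},\qquad d'=\big[(1-\gamma)p_0+\gamma d'(P'_\pi-P_\pi)\big](I-\gamma P_\pi)^{-1}.$$

The inverse has nonnegative entries, and $|d'(P'_\pi-P_\pi)|\le\delta(1-\gamma)p_0$ entrywise. Hence $(1-\delta)d\le d'\le(1+\delta)d$.
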